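\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}

\title{When Moments Cannot Tell Whether SGD Is Confined:\\
Lower Bounds for Kramers--Moyal Expansions\\ on Flat Quadratic Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often studied by expanding its master equation in the
learning rate $\eta$. Ignashin et al.\ (2026) keep the complete second-order term of this
Kramers--Moyal expansion and use it to separate confined from diffusive directions near a
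critical point. We ask whether further terms can determine if SGD is confined along flat
directions. We prove two lower bounds for random quadratic losses with zero mean Hessian,
sampled with replacement.

First, for $N\ge5$ we give a dataset of $N$ saddles in the plane on which SGD is confined if
$N$ is even and escapes exponentially if $N$ is odd, for every $0<\eta\le1/2$. The datasets of
sizes $N$ and $N+1$ have the same coefficients below order $N$. Since order $2N$ always
suffices for $N$ possible minibatch losses, this is optimal within a factor of two.

Second, even the full series can fail. For each $\beta<1$ we construct six-dimensional
landscapes, with $\E e^{\|H\|^\beta}<\infty$ for the minibatch Hessian $H$, that share every
coefficient and every moment of every iterate. Among them, the set of $\eta\in(0,1)$ at which a
stationary distribution exists can be any open set. The tail condition is sharp: under an
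exponential moment, the series determines the dynamics. Both constructions are specially tuned
and use non-commuting Hessians.
\end{abstract}

\section{Introduction}

At a constant learning rate, SGD is a Markov chain, and a basic question about it is whether
its distribution settles down. Statistical physics offers a standard way to approach this
question. One writes the master equation, expands it in the learning rate, and keeps finitely
many terms \citep{heskes,leen}. The coefficient of order $m$ is the $m$-th moment of the
minibatch gradient. Langevin models use the first two coefficients \citep{mandt,litaie}.

\citet{ignashin} show that the usual Langevin model omits part of the second-order term, and
that the omission can change a prediction of finite variance into one of exponential growth.
They restore the term and study a fluctuating quadratic landscape. Under a diagonality
assumption on the Hessian noise, they find that sharp directions are confined, while the
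variance along nearly flat directions keeps growing. They also derive the expansion to all
orders, and list the relaxation of their structural assumptions as a direction for future work.

This suggests a program: admit general Hessian noise, keep more terms, and obtain a criterion
that says which valleys confine SGD. We determine how far such a program can go. For finite
datasets, the required order grows linearly with the number of samples in the worst case. For
Hessians with stretched-exponential tails, all orders together can be compatible with any open
set of confining learning rates. Neither obstruction goes away as $\eta\to0$.

\paragraph{Contributions.}
All results concern quadratic minibatch losses sampled independently, on an infinite time horizon.
\begin{itemize}
\item \textbf{A parity law.} Take $N\ge5$ equally spaced rotations of a planar saddle. For every
$0<\eta\le1/2$, SGD is confined when $N$ is even and escapes when $N$ is odd
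(Proposition~\ref{prop:parity}).
\item \textbf{The order needed for finite data.} This dataset is decided at order $N$ and at no
lower order. Every landscape with at most $N$ possible minibatch losses is decided at order
$2N$ (Corollary~\ref{cor:order}).
\item \textbf{An arbitrary phase diagram behind one series.} In dimension six, with all Hessian
moments held fixed, the Lyapunov exponent on $0<\eta<1$ can be made a positive multiple of any
prescribed smooth, sufficiently decaying function of $1/\eta$
(Proposition~\ref{prop:main} and Corollary~\ref{cor:open}).
\item \textbf{A sharp tail threshold.} The last construction works under
$\E e^{\|H\|^\beta}<\infty$ for every $\beta<1$, and is impossible when the minibatch gradients
have an exponential moment (Proposition~\ref{prop:upper}).
\end{itemize}

\section{Related Work}

\paragraph{Expansions of the master equation.}
Kramers--Moyal descriptions of online learning go back to \citet{heskes} and \citet{leen}.
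\citet{yaida} derives exact moment relations, assuming that a stationary state exists.
\citet{ignashin} and \citet{schmid} retain finite-step terms that the standard Langevin model
drops. \citet{pawula} showed that a truncation beyond second order does not generate a Markov
process. Our bounds are of a different kind, since they apply to every procedure that takes the
coefficients as input.

\paragraph{Moment stability and Lyapunov stability.}
Mean-square stability of linearized SGD is well understood \citep{wumae,mulayoff}. Typical
trajectories are instead governed by a Lyapunov exponent \citep{bougerol,gurb,chemnitz}. The
closest work on SGD is that of \citet{ziyin}. They show that SGD can converge in probability
while a given moment diverges, and they obtain a second-order criterion for the sign of the
exponent in the scalar case. \citet{liwu} give dependent data for which SGD has a stationary
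law with no finite moments. These results separate notions of stability. They leave open
whether some other function of the gradient moments gives the right answer.

\paragraph{Random matrices near the identity.}
Weak-disorder expansions of Lyapunov exponents are classical \citep{derrida}, and
\citet{comtet} solve the continuum limit for $2\times2$ matrices, in which only means and
covariances enter. In our planar example the exponent vanishes in that limit. We use the
formula of \citet{cohen} for rotation-invariant laws. Holomorphic methods for random M\"obius
maps appear in \citet{kosenko}. Our planar proof is in that spirit and uses the M\"obius
invariance of the Dirichlet norm.

\paragraph{The moment problem.}
It has been known since Stieltjes that laws with stretched-exponential tails need not be
determined by their moments, and that one can add an oscillating density without changing any
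moment \citep{schmudgen}. We use this device. By itself it says nothing about confinement: for
example, in dimension one every nondegenerate centered Hessian law with finite moments confines
SGD at small $\eta$.

\paragraph{Positioning of this work.}
\citet{ignashin} separate two second-order models in a window of learning rates that is bounded
away from zero. We separate SGD from every model of finite order, with one pair of datasets per
order serving all $\eta\le1/2$. We then separate it from the entire series, with exact control
of the exponent on all of $(0,1)$. We know of no earlier lower bound of either type.

\section{Setup and Problem Formulation}

\paragraph{Fluctuating quadratic landscapes.}
A \emph{landscape} is the law of a random loss
\[
L(w)=G^\top w+\tfrac12 w^\top Hw,\qquad w\in\R^d,
\]
where $H$ is symmetric, $\E G=0$, and $(G,H)$ has finite moments of all orders. With independent
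copies $(G_n,H_n)$, SGD is
\begin{equation}\label{eq:sgd}
w_{n+1}=(I-\eta H_n)w_n-\eta G_n .
\end{equation}
The landscape is \emph{flat} if $\E H=0$. We write $\|\cdot\|$ for the operator norm of a matrix.

\paragraph{Kramers--Moyal coefficients.}
The formal expansion of the master equation is
\begin{equation}\label{eq:km}
p_{n+1}=\sum_{m\ge0}\frac{\eta^m}{m!}\sum_{i_1,\dots,i_m}
\nabla_{i_1}\cdots\nabla_{i_m}\big(K_m^{i_1\dots i_m}\,p_n\big),
\qquad K_m(w)=\E\big[(G+Hw)^{\otimes m}\big].
\end{equation}
This is Eq.~(25) in the appendix of \citet{ignashin}. Their discrete Fokker--Planck equation and
both of their Langevin models are built from $K_1$ and $K_2$. In our examples $G$ is independent
of $H$ and has a fixed law. Hence, if the entries of $H$ have the same joint moments through
order $m$ in two landscapes, then $K_1,\dots,K_m$ agree.

\paragraph{Confinement and escape.}
At a given $\eta$, SGD is \emph{confined} if $w_n$ converges in distribution, from every $w_0$,
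to one and the same probability law. That law is then the unique stationary distribution. SGD
\emph{escapes} if, for Lebesgue-almost every $w_0$, we have
$\liminf_n n^{-1}\log|w_n|>0$ almost surely. Order $m$ \emph{decides} a landscape at $\eta$ if
all landscapes with the same $K_1,\dots,K_m$ have the same behavior at $\eta$: confined,
escaping, or neither.

\paragraph{The Lyapunov exponent.}
Put $M_n=(I-\eta H_{n-1})\cdots(I-\eta H_0)$. By \citet{fk}, the limit
\[
\Lambda(\eta)=\lim_n\frac1n\E\log\|M_n\|\in[-\infty,\infty)
\]
exists, and $n^{-1}\log\|M_n\|\to\Lambda(\eta)$ almost surely. We use the following standard
criterion (Appendix~\ref{app:basic}).

\begin{lemma}\label{lem:sign}
If $\Lambda(\eta)<0$, SGD is confined. If $\Lambda(\eta)>0$, it escapes. If $G$ has a density and
is independent of $H$, a stationary distribution exists only when $\Lambda(\eta)<0$.
\end{lemma}

\section{Main Theoretical Results and Analysis}

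\paragraph{What the coefficients determine.}
We begin with the positive statements against which the lower bounds are measured. They follow
from classical facts about moments (Appendix~\ref{app:basic}).

\begin{proposition}[Sufficient information]\label{prop:upper}
Consider two landscapes on $\R^d$. They give the same transition kernel for \eqref{eq:sgd}, at
every $\eta$, in each of the following cases.
\begin{enumerate}
\item[(a)] The first takes at most $N$ values, and $K_1,\dots,K_{2N}$ agree.
\item[(b)] The first satisfies $\E e^{c(|G|+\|H\|)}<\infty$ for some $c>0$, and all $K_m$ agree.
\end{enumerate}
\end{proposition}

\paragraph{A polygon of saddles.}
Let $H$ be uniform on the $N$ matrices
\begin{equation}\label{eq:polygon}
\begin{pmatrix}\cos\phi_j&\sin\phi_j\\ \sin\phi_j&-\cos\phi_j\end{pmatrix},
\qquad \phi_j=\frac{2\pi j}{N},\quad j=0,\dots,N-1.
\end{equation}
Each has norm one and their mean is zero. Let $G$ be any centered vector with finite moments
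that is independent of $H$. The choice $G=0$ gives a dataset of exactly $N$ samples, used with
batch size one.

\begin{proposition}[Parity law]\label{prop:parity}
For every $N\ge5$ and $0<\eta\le1/2$, the exponent $\Lambda_N$ of \eqref{eq:polygon} satisfies
\[
\frac{\eta^{2N}}{4N}\;\le\;(-1)^{N+1}\Lambda_N(\eta)\;\le\;\frac{13\,\eta^{2N-2}}{N}.
\]
Thus SGD is confined for even $N$ and escapes for odd $N$. The coefficients $K_1,\dots,K_{N-1}$
are the same for all polygons with at least $N$ vertices.
\end{proposition}

The proof is in Appendix~\ref{app:polygon}. It writes the exponent as
$-\re\langle(I-P)^{-1}Jk,k\rangle$ in a space of holomorphic functions. Here $P$ is a strict
contraction, $Jf(u)=f(-u)$, and $k(u)$ is close to a multiple of $u^N$. The sign comes from
$Ju^N=(-1)^Nu^N$.

\begin{corollary}[The order needed for finite data]\label{cor:order}
Let $N\ge5$ and $0<\eta\le1/2$. The least order that decides the polygon \eqref{eq:polygon} with
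$G=0$ is exactly $N$. Consequently, the least order that decides all planar landscapes taking at
most $N$ values lies between $N$ and $2N$.
\end{corollary}

\paragraph{Beyond all orders.}
For bounded data, the full series still determines the dynamics. Our main result shows that
this can fail completely once the tails are slightly heavier than exponential. Call a law on
symmetric matrices \emph{invariant} if it is unchanged by $H\mapsto OHO^\top$ for all orthogonal
$O$. Write $\Lambda_\nu$ for the exponent when $H$ has law $\nu$.

\begin{proposition}[Prescribing the exponent at fixed moments]\label{prop:main}
Fix $0<\beta<\alpha<1$. There is an invariant probability law $\nu_*$ on real symmetric
$6\times6$ matrices, with mean zero and $\int e^{\|H\|^\beta}d\nu_*<\infty$, that has the
following property. For every real $g\in C^2(\R)$ with
\begin{equation}\label{eq:decay}
\sup_{x\in\R}\,e^{|x|^\alpha}\big(|g(x)|+|g''(x)|\big)<\infty
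\end{equation}
and every sufficiently small $\varepsilon>0$, there is an invariant probability law $\nu$ such that
\begin{enumerate}
\item[(i)] $\nu$ and $\nu_*$ have the same moments of all orders;
\item[(ii)] $\frac12\nu_*\le\nu\le\frac32\nu_*$;
\item[(iii)] $\Lambda_\nu(\eta)=\varepsilon\,g(1/\eta)$ for every $0<\eta<1$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Arbitrary phase diagrams]\label{cor:open}
Fix $0<\beta<1$, and let $G$ be a centered nondegenerate Gaussian vector in $\R^6$, independent
of $H$. There is a family of flat landscapes, indexed by pairs of disjoint open sets
$U,V\subset(0,1)$, that all satisfy $\E e^{\|H\|^\beta}<\infty$ and share every coefficient $K_m$.
In the landscape indexed by $(U,V)$:
\begin{itemize}
\item SGD is confined for $\eta\in U$;
\item SGD has no stationary distribution for $\eta\in(0,1)\setminus U$;
\item SGD escapes for $\eta\in V$.
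\end{itemize}
For each $\eta$ and each deterministic $w_0$, all joint moments of $w_1,w_2,\dots$ are the same
throughout the family.
\end{corollary}

One member is confined at every $\eta\in(0,1)$, and another escapes at every such $\eta$. The
choice $g(x)=e^{-x^2}\sin x$ gives a landscape that switches between confinement and escape
infinitely often as $\eta\to0$.

The proofs are in Appendix~\ref{app:main}. We use Hessians $tI+\rho S$, where $S$ is a random
symmetric involution. Fluctuations of $t$ tend to contract, while involutions can expand or
contract according to their signature. We balance these effects to obtain a positive measure
whose exponent is exactly zero on $(0,1)$. We then add a signed measure whose moments all
vanish. Its contribution to the exponent is a convolution in the variable $1/\eta$, and we
choose the kernel so that this convolution can be inverted.

\paragraph{Implications.}
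\begin{itemize}
\item \textbf{The series needs a tail hypothesis.} Finiteness of all gradient moments does not
make \eqref{eq:km} an exact description of SGD. Its right-hand side is the same throughout
Corollary~\ref{cor:open}, while the dynamics differ.
\item \textbf{Variance growth does not identify the long-time regime.} In both constructions
$\E H^2=sI$ for some $s>0$. If $\E GG^\top=vI$ and $w_0=0$, then \eqref{eq:sgd} gives
\[
\operatorname{Cov}(w_n)=\frac vs\big((1+s\eta^2)^n-1\big)I .
\]
For $s\eta^2n\ll1$ this is approximately $v\eta^2nI$, the linear growth found by
\citet{ignashin} for flat directions. It occurs in the confined and the escaping examples alike.
\item \textbf{Sharp directions can be added.} Appending a block on which every Hessian is the
identity replaces $\Lambda$ by $\max\{\Lambda,\log(1-\eta)\}$, which has the same sign. So the
planar examples extend to every $d\ge2$, and the six-dimensional ones to every $d\ge6$, as
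valleys of a larger landscape.
\item \textbf{The diagonal case is different.} Suppose $H$ is diagonal in a fixed basis, with
$\E H_{ii}\ge0$ and $\E H_{ii}^2>0$ for all $i$. Then $\Lambda=\max_i\E\log|1-\eta H_{ii}|$. The
inequality $\log|1-x|\le-x-x^2/2+C|x|^3$ gives $\Lambda<0$ for all small $\eta$, as in
\citet{ziyin}. Our examples show what can happen once diagonality is dropped.
\end{itemize}

\section{Limitations}

These are worst-case bounds. The examples are tuned so that low-order contributions to the
exponent cancel, and we do not claim that they are typical of neural networks. Their minibatch
losses are indefinite, and the sampled loss is not required to be an average of several
independent samples. The exponents are small, so the results concern long times in an exactly
quadratic model. They do not contradict finite-horizon approximation theorems or the
measurements of \citet{ignashin}. We report no experiments.

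We do not close the gap between $N$ and $2N$ in Corollary~\ref{cor:order}. We also do not know
whether Proposition~\ref{prop:main} holds in dimensions two to five.

\section{Conclusion}

Adding terms to the Fokker--Planck description of SGD cannot produce a general confinement
criterion for flat quadratic landscapes. With $N$ samples, the answer can depend on the parity
of $N$ and remain hidden below order $N$. With stretched-exponential Hessian tails, one series
is compatible with every open set of confining learning rates in $(0,1)$. A criterion that
covers these cases must use more than the moments of the minibatch gradient.

\appendix

\section{The sign criterion and the positive results}\label{app:basic}

\paragraph{Proof of Lemma~\ref{lem:sign}.}
Write $w_n=M_nw_0+b_n$. Suppose $\Lambda<0$. Then $M_nw_0\to0$ almost surely. Reversing the
order of the samples shows that $b_n$ has the law of
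\[
-\eta\sum_{j<n}(I-\eta H_0)\cdots(I-\eta H_{j-1})G_j .
\]
The products decay exponentially, being transposes of the $M_j$, and $|G_j|$ grows
subexponentially. So the series converges almost surely, and SGD is confined.

Suppose $\Lambda>0$, and fix a realization with $n^{-1}\log\|M_n\|\to\Lambda$. For $\delta>0$,
the set
\[
\{x:\ |M_nx+b_n|\le e^{-\delta n}\|M_n\|\}
\]
lies in a slab of width $2e^{-\delta n}$, normal to a top right singular vector of $M_n$. These
slabs have summable volumes inside each ball. By the Borel--Cantelli lemma, almost every $x$
lies in only finitely many of them. Taking $\delta=\Lambda/2$ and applying Fubini's theorem
proves escape.

For the last claim we use the theorem of \citet{bougerol}. It concerns a recursion
$X_{n+1}=A_nX_n+B_n$ with i.i.d.\ coefficients, $\E\log^+\|A_0\|+\E\log^+|B_0|<\infty$, and no
almost surely invariant proper affine subspace. Such a recursion has a stationary solution
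independent of the future if and only if its top Lyapunov exponent is negative. If $G$ has a
density and is independent of $H$, each transition of \eqref{eq:sgd} has a density, so no proper
affine subspace is invariant. \qed

\paragraph{Proof of Proposition~\ref{prop:upper}.}
It suffices to show that $\xi=G+Hw$ has the same law in the two landscapes, for each $w$.

In case (a), let $x_1,\dots,x_r$ be its distinct values in the first landscape, so $r\le N$. The
nonnegative polynomial $\prod_i|\xi-x_i|^2$ has degree at most $2N$, so its mean is zero in both
landscapes. Both laws are therefore supported on these points. The means of
$\prod_{i\ne j}|\xi-x_i|^2$ then determine the weights.

In case (b), each linear functional of $\xi$ has a finite moment generating function near zero
in the first landscape. Its law is thus determined by its moments, and the Cram\'er--Wold
theorem applies. \qed

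\section{The polygon of saddles: complete calculations}\label{app:polygon}

Fix $N\ge5$ and $0<\eta\le1/2$. In this appendix $\E_\omega$ is the average over the $N$-th
roots of unity.

\subsection{Reduction to M\"obius maps}

Identify $\R^2$ with $\C$. The matrices \eqref{eq:polygon} act by $z\mapsto\omega\bar z$, so
$I-\eta H$ sends $z$ to $z'=z-\eta\omega\bar z$. In the coordinate $u=-z/\bar z$ on the unit circle,
\begin{equation}\label{eq:mobius}
\frac{|z'|}{|z|}=|1+\eta\bar\omega u|,\qquad
u'=m_\omega(u):=\frac{u+\eta\omega}{1+\eta\bar\omega u}.
\end{equation}
Each $m_\omega$ is an automorphism of the unit disk, with inverse $m_{-\omega}$.

Let $\mathcal D$ be the Dirichlet space of holomorphic functions $f=\sum f_nu^n$ on the disk,
modulo constants, with
\[
\|f\|^2=\frac1\pi\int_{|u|<1}|f'|^2\,dA=\sum_{n\ge1}n|f_n|^2 .
\]
Define $Pf=\E_\omega f\circ m_\omega$ and $Jf(u)=f(-u)$. The operator $J$ is a unitary
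involution of $\mathcal D$.

\subsection{A spectral gap}

\begin{lemma}\label{lem:gap}
On $\mathcal D$ we have $\|P\|\le1-\eta^2/12$.
\end{lemma}

\begin{proof}
We use Schur's test. Put $F=(1-|u|^2)|f'|$, and let $d\mu=dA/(\pi(1-|u|^2)^2)$ be the
M\"obius-invariant measure. Then
\[
\|f\|^2=\int F^2d\mu,\qquad (1-|u|^2)\,|(Pf)'|\le\E_\omega F\circ m_\omega .
\]
The function $h=(1-|u|^2)^{1/2}$ satisfies
$h(m_\omega(u))/h(u)=\sqrt{1-\eta^2}/|1+\eta\bar\omega u|$. Set
\[
s=\sqrt{1-\eta^2}\,\sup_{|u|<1}\E_\omega|1+\eta\bar\omega u|^{-1}.
\]
Then $\E_\omega h\circ m_\omega\le sh$. Replacing $u$ by $-u$ in the supremum gives
$\E_\omega h\circ m_\omega^{-1}\le sh$ as well. By Cauchy--Schwarz and invariance of $\mu$,
\[
\|Pf\|^2\le s\int h\;\E_\omega\Big[\frac{F^2}{h}\circ m_\omega\Big]d\mu
=s\int\frac{F^2}{h}\,\E_\omega\big[h\circ m_\omega^{-1}\big]d\mu\le s^2\|f\|^2 .
\]

To bound $s$, write $(1-x)^{-1/2}=\sum_ac_ax^a$. The coefficients $c_a=4^{-a}\binom{2a}a$
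decrease, with $c_1=1/2$ and $c_5<1/4$. Expand $|1+x|^{-1}=(1+x)^{-1/2}(1+\bar x)^{-1/2}$ at
$x=\eta\bar\omega u$ and average over $\omega$. This gives
\begin{align*}
\E_\omega|1+\eta\bar\omega u|^{-1}
&\le\sum_{a\equiv b\ (\mathrm{mod}\ N)}c_ac_b\,\eta^{a+b}\\
&\le1+\frac{\eta^2}{4(1-\eta^2)}+\frac{\eta^N}{2(1-\eta^N)\sqrt{1-\eta^2}}
\le1+\frac{\eta^2}3+\frac{\eta^2}{12}.
\end{align*}
The first two terms bound the pairs with $a=b$, and the third bounds the remaining pairs. Hence
$s\le(1-\eta^2/2)(1+5\eta^2/12)\le1-\eta^2/12$.
\end{proof}

\subsection{A formula for the exponent}

Define
\[
k(u)=-\E_\omega\log(1-\eta\bar\omega u)=\sum_{j\ge1}\frac{\eta^{Nj}u^{Nj}}{Nj},
\qquad \varphi(u)=\E_\omega\log(1+\eta\bar\omega u)=-Jk(u).
\]
For any holomorphic representative $f$ of an element of $\mathcal D$,
\begin{equation}\label{eq:repro}
\langle f,k\rangle=\sum_{j\ge1}f_{Nj}\eta^{Nj}=(Pf)(0)-f(0).
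\end{equation}

Take $z_0$ uniform on the unit circle and independent of the matrices. Then $u_0$ is uniform
too. The mean of $\log|\cos\theta|$ is $-\log2$, so $\E\log|M_nz_0|$ differs from
$\E\log\|M_n\|$ by at most $\log2$. Each $P^j\varphi$ is holomorphic near the closed disk. By
\eqref{eq:mobius} and the mean value property,
\[
\E\log|M_nz_0|=\sum_{j<n}\E\re(P^j\varphi)(u_0)=\sum_{j<n}\re(P^j\varphi)(0).
\]
Since $\varphi(0)=0$, Eq.~\eqref{eq:repro} gives
$(P^j\varphi)(0)=\sum_{i<j}\langle P^i\varphi,k\rangle$. This series converges by
Lemma~\ref{lem:gap}. Dividing by $n$ and passing to the limit yields
\begin{equation}\label{eq:formula}
\Lambda_N(\eta)=-\re\big\langle(I-P)^{-1}Jk,\,k\big\rangle .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:parity}}

We have $\|k\|^2=\sum_{j\ge1}\eta^{2Nj}/(Nj)$, so
\[
\frac{\eta^{2N}}N\le\|k\|^2\le\frac{\eta^{2N}}{N(1-\eta^{2N})}.
\]
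Equation~\eqref{eq:formula} and Lemma~\ref{lem:gap} give
$|\Lambda_N|\le12\eta^{-2}\|k\|^2\le13\eta^{2N-2}/N$.

For the lower bound, put $f=(I-P)^{-1}Jk$ and $Q=\re\langle f,Jk\rangle$. Taking squared norms
in $Pf=f-Jk$ gives
\begin{equation}\label{eq:energy}
2Q=\|k\|^2+\|f\|^2-\|Pf\|^2\ge\|k\|^2+\frac{\eta^2}{12}\|f\|^2 .
\end{equation}
If $N$ is even, then $Jk=k$, and so $\Lambda_N=-Q\le-\|k\|^2/2$.

If $N$ is odd, write $k=-Jk+2k_e$, where $k_e$ consists of the terms of $k$ with even $j$. Then
\[
\|k_e\|^2=\sum_{j\ge1}\frac{\eta^{4Nj}}{2Nj}\le\frac{\eta^{2N}}2\|k\|^2 .
\]
Using \eqref{eq:energy} and minimizing over the value of $\|f\|$,
\begin{align*}
\Lambda_N=Q-2\re\langle f,k_e\rangle
&\ge\frac{\|k\|^2}2+\frac{\eta^2}{24}\|f\|^2-2\|f\|\,\|k_e\|\\
&\ge\frac{\|k\|^2}2-\frac{24}{\eta^2}\|k_e\|^2
\ge\Big(\frac12-12\eta^{2N-2}\Big)\|k\|^2\ge\frac{\|k\|^2}4 .
\end{align*}
This proves the inequalities, and Lemma~\ref{lem:sign} gives confinement or escape.

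Finally, a monomial of degree less than $N$ in the entries of $H$ is a trigonometric polynomial
of degree less than $N$ in the angle. Its average over any regular polygon with at least $N$
vertices equals its average over the circle. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

The polygons with $N$ and $N+1$ vertices agree through order $N-1$ and have opposite behavior.
So order $N-1$ does not decide.

Now let $(G',H')$ be any landscape that agrees with the $N$-gon through order $N$. At $w=0$ the
second moment forces $G'=0$. At $w=z\ne0$, put $\zeta=(H'w)/\bar z\in\C$. Its moments through
order $N$ are those of a uniform $N$-th root of unity. Thus $\E(|\zeta|^2-1)^2=0$ and
$\E\zeta^N=1$, which force $\zeta^N=1$ almost surely. The identities $\E\zeta^j=0$ for $0<j<N$
make $\zeta$ uniform. The transition kernels therefore coincide. The bound $2N$ is
Proposition~\ref{prop:upper}(a). \qed

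\section{Prescribing the exponent: complete calculations}\label{app:main}

Fix $0<\beta<\beta_1<\beta_2<\alpha<1$. The positive constants $c$ and $C$ may change from line
to line. They do not depend on $\eta$ or on the variables in which bounds are stated.

\subsection{Invariant laws and random involutions}

For an invariant law, the distribution of $|(I-\eta H)e|$ is the same for all unit vectors $e$.
Hence $\log|M_ne|$ is a sum of i.i.d.\ terms. Also
\[
\max_i|M_ne_i|\le\|M_n\|\le\sqrt6\max_i|M_ne_i| .
\]
The law of large numbers gives the formula of \citet{cohen},
\begin{equation}\label{eq:linear}
\Lambda_\nu(\eta)=\int\log|(I-\eta H)e_1|\,d\nu(H),
\end{equation}
whenever the integral converges absolutely. We use \eqref{eq:linear} to define $\Lambda_\nu$ for
finite signed measures as well. It is linear in $\nu$.

Let $S_j=2P_j-I$, where $P_j$ is the orthogonal projection onto a uniformly random
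$j$-dimensional subspace of $\R^6$. The vector $S_je_1$ has length one. Let $\psi\in[0,\pi]$ be
its angle with $e_1$. Then $\cos^2(\psi/2)=\langle e_1,P_je_1\rangle$ has the
$\mathrm{Beta}(j/2,\,3-j/2)$ law. So $\psi$ has density proportional to
$\cos^{j-1}(\psi/2)\sin^{5-j}(\psi/2)$. For $j=3$ this density is $(1-\cos2\psi)/\pi$. For the
equal mixture of $j=1$ and $j=5$ it is $(1+\frac13\cos2\psi)/\pi$.

For $\theta\in[-\frac13,1]$, let $\mu_\theta$ be the mixture that gives weight $(1+3\theta)/4$ to
$S_3$ and splits the rest equally between $S_1$ and $S_5$. This law is invariant, is symmetric
under $S\mapsto-S$, and depends affinely on $\theta$. Under it, $\psi$ has density
$(1-\theta\cos2\psi)/\pi$.

For $H=tI+\rho S$ with $\rho>0$, we have $\|H\|=|t|+\rho$ and
\[
|(I-\eta H)e_1|=|1-\eta t-\eta\rho e^{i\psi}| .
\]
The Fourier series $\log|1-qe^{i\psi}|=-\sum_{n\ge1}q^n\cos(n\psi)/n$, for $-1\le q\le1$, shows
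that for real $a$ and $b>0$,
\begin{equation}\label{eq:ell}
\ell_\theta(a,b):=\E_{\mu_\theta}\log|a-be^{i\psi}|
=\log\max\{|a|,b\}+\frac\theta4\min\Big\{\frac{b^2}{a^2},\frac{a^2}{b^2}\Big\}.
\end{equation}
The mean of the absolute value of this logarithm is at most $C+|\log b|+\log^+|a|$. In every
measure below, $|t|$ and $|\log\rho|$ are integrable. So \eqref{eq:linear} converges absolutely,
and Fubini's theorem applies.

For a function $p$ on $\R\times(0,\infty)$, let $[p]$ denote the image of
$p(t,\rho)\,dt\,d\rho\,d\mu_0(S)$ under $(t,\rho,S)\mapsto tI+\rho S$.

\subsection{A law with exponent exactly zero}

\begin{lemma}\label{lem:null}
There is an invariant probability law $\nu_*$ with mean zero such that
\[
\int e^{\|H\|^\beta}d\nu_*<\infty,\qquad
\nu_*\ge c\,\big[e^{-|t|^\alpha-\rho^\alpha}\big],\qquad
\Lambda_{\nu_*}(\eta)=0\quad\text{for }0<\eta<1 .
\]
\end{lemma}

\begin{proof}
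\emph{Step 1: cancel every power of $\eta$.}
Let $T$ have density $\frac12e^{-|t|}$, let $R$ be exponential with mean $2$, and let
$S\sim\mu_{1/2}$, all independent. Note that $\E R^2=8$. The matrix $TI+RS$ has exponent
\[
\Lambda_0(\eta)=\E\,\ell_{1/2}(1-\eta T,\eta R).
\]

Fix a smooth $\chi$, supported in $[-\frac12,\frac12]$ and equal to one near
$[-\frac14,\frac14]$. Put $F(t)=\chi(\eta t)\log|1-\eta t|$. Two integrations by parts give
$\E[F(T)-F''(T)]=F(0)=0$, which is the Stein identity for the Laplace law \citep{pike}. By
independence,
\[
\E\Big[F(T)-\frac{R^2}8F''(T)\Big]=0 .
\]
On the event $\Omega=\{|T|\le1/(4\eta),\ R\le1/(4\eta)\}$, Eq.~\eqref{eq:ell} gives
\[
\ell_{1/2}(1-\eta T,\eta R)=\log(1-\eta T)+\frac{\eta^2R^2}{8(1-\eta T)^2}
=F(T)-\frac{R^2}8F''(T).
\]
For $\eta\le1$, both of the outer expressions have $L^2$ norm at most $C(1+|\log\eta|)$ on the
whole probability space. Also $\Prob(\Omega^c)\le2e^{-1/(8\eta)}$. By Cauchy--Schwarz,
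\[
|\Lambda_0(\eta)|\le C(1+|\log\eta|)\,e^{-1/(16\eta)}\qquad(\eta\le1).
\]
For $\eta\ge1$ we have $|\Lambda_0(\eta)|\le C(1+\log\eta)$ directly. Therefore
\begin{equation}\label{eq:flat}
|\Lambda_0(\eta)|\le C\eta\,e^{-1/(20\eta)}\qquad\text{for all }\eta>0 .
\end{equation}

\emph{Step 2: stretch the tails.}
Choose $\kappa>0$ with $\kappa/(1+\kappa)=\beta_2$. Comparing $z$ with $v^{1/(1+\kappa)}$ shows that
\begin{equation}\label{eq:young}
v/z+z^\kappa\ge v^{\beta_2}\qquad(v,z>0).
\end{equation}
Let $Z$ be independent of $(T,R,S)$, with $\Prob(Z>z)=e^{-z^\kappa}$. Let $\nu_1$ be the law of
$H=Z(TI+RS)$. By \eqref{eq:young}, $\|H\|^{\beta_2}\le|T|+R+Z^\kappa$, so
$\int e^{\|H\|^{\beta_2}/4}d\nu_1<\infty$.

The pair $(ZT,ZR)$ has density $\E\big[(4Z^2)^{-1}e^{-(|t|+\rho/2)/Z}\big]$. Put $v=1+|t|+\rho$
and $z_0=v^{1/(1+\kappa)}$, and restrict the expectation to $z_0\le Z\le2z_0$. This event has
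probability at least $ce^{-v^{\beta_2}}$, so the density is at least
$cv^{-2}e^{-2v^{\beta_2}}$. Since $\alpha>\beta_2$ and $\mu_{1/2}=\frac12(\mu_0+\mu_1)$,
\begin{equation}\label{eq:reservoir}
\nu_1\ge c\,\big[e^{-|t|^\alpha-\rho^\alpha}\big].
\end{equation}

The density of $\log Z$ is $h(y)=\kappa e^{\kappa y}\exp(-e^{\kappa y})$. Set
\[
r(x)=\Lambda_{\nu_1}(e^{-x})=\int_\R\Lambda_0(e^s)\,h(s+x)\,ds .
\]
For $j\le2$ we have $|h^{(j)}(y)|\le Ce^{\kappa y}\exp(-e^{\kappa y}/2)$. Together with
\eqref{eq:flat}, this permits two differentiations under the integral. For $x\ge0$ and $j\le2$,
the substitution $z=e^{s+x}$ and \eqref{eq:young} give
\begin{equation}\label{eq:r}
|r^{(j)}(x)|\le C\int_0^\infty z^\kappa\exp\Big(-\frac{e^x}{20z}-\frac{z^\kappa}2\Big)dz
\le C\exp\big(-e^{\beta_2x}/20\big).
\end{equation}
In particular, $r(x)=\int_0^\infty(y-x)_+\,r''(y)\,dy$ for $x\ge0$.

\emph{Step 3: cancel the remainder with a positive measure.}
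By \eqref{eq:ell},
\[
\ell_0(1,e^s)=s_+,\qquad \ell_1(1,e^s)=\tfrac14e^{2s}+f(s),\qquad
f(s)=\begin{cases}0,&s\le0,\\ s-\frac12\sinh2s,&s>0.\end{cases}
\]
The function $f$ is $C^2$, and $f-f''/4=s_+$.

On $y\ge0$, put $a(y)=A\exp(-Ke^{\beta_1y})$. Choose $K>1$ with $\beta_1^2K(K-1)\ge4$, so that
$b:=a''/4-a\ge0$. Then choose $A$ so large that $a\ge|r''|$, which is possible by \eqref{eq:r}
because $\beta_1<\beta_2$. For $x\ge0$, integrate by parts twice on $[x,\infty)$, using
$f(0)=f'(0)=0$:
\begin{equation}\label{eq:parts}
\int_0^\infty b(y)f(y-x)\,dy=-\int_0^\infty a(y)(y-x)_+\,dy .
\end{equation}
Let $B=\int_0^\infty b(y)e^{2y}dy$. Define $\nu_2$ as the sum of three finite positive measures:
\begin{itemize}
\item the image of $(a-r'')(y)\,dy\,d\mu_0(S)$, on $y>0$, under $(y,S)\mapsto e^yS$;
\item the image of $b(y)\,dy\,d\mu_1(S)$, on $y>0$, under the same map;
\item the measure $3B\mu_{-1/3}$.
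\end{itemize}
For $\eta=e^{-x}<1$ we have $\ell_{-1/3}(1,\eta)=-\eta^2/12$. So \eqref{eq:parts} gives
\[
\Lambda_{\nu_2}(\eta)=\int_0^\infty(a-r'')(y)\,(y-x)_+\,dy
+\int_0^\infty b(y)f(y-x)\,dy+\frac{B\eta^2}4-\frac{B\eta^2}4=-r(x).
\]
Moreover $\int e^{\|H\|^\beta}d\nu_2<\infty$, because $\beta<\beta_1$.

Let $\nu_*$ be $\nu_1+\nu_2$ divided by its total mass. Its exponent vanishes on $(0,1)$. It is
invariant and symmetric under $H\mapsto-H$, so it has mean zero. The required lower bound is
\eqref{eq:reservoir}.
\end{proof}

\subsection{A perturbation that no moment detects}

We use two published facts.

\begin{enumerate}
\item[(F1)] For $0<\alpha'<1$ there is a nonzero smooth $q\ge0$, supported in $[1,2]$, such that
the Fourier transforms of $q(s)$ and $sq(s)$ are $O(e^{-c|x|^{\alpha'}})$. Any nonnegative bump
in the Gevrey class of order $1/\alpha'$ will do \citep{rodino}.
\item[(F2)] For $0<\alpha<1$, let $\mathcal A$ be the convolution algebra of measures
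$c_0\delta_0+f(x)\,dx$ with $c_0\in\C$ and $\int|f(x)|e^{|x|^\alpha}dx<\infty$. Such a measure is
invertible in $\mathcal A$ if $c_0\ne0$ and its Fourier transform has no real zero. This is
Wiener's lemma for subexponential weights \citep{grs}.
\end{enumerate}

\begin{lemma}\label{lem:invisible}
Let $g\in C^2(\R)$ be real and satisfy \eqref{eq:decay}. There is a real function $p$ with
$|p(t,\rho)|\le C_g\,e^{-|t|^\alpha-\rho^\alpha}$ such that every polynomial in the entries of
$H$, including the constants, has integral zero against $[p]$, and
\[
\Lambda_{[p]}(\eta)=g(1/\eta)\qquad\text{for all }\eta>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the factor in $\rho$.}
Take $q$ from (F1), with $\alpha<\alpha'<1$, and define
\[
\phi(x)=\int q(s)\frac{\sin sx}{x}\,ds,\qquad
k_2(\rho)=-(\rho\phi(\rho))'=-\int sq(s)\cos(s\rho)\,ds,\qquad
W(x)=\int_{|x|}^\infty\phi(\rho)\,d\rho .
\]
The function $\phi$ is smooth and even, and $\phi(0)>0$. Each of $\phi,\phi',k_2,W$ is
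$O(e^{-c|x|^{\alpha'}})$. The function $k_2$ is an even Schwartz function whose Fourier
transform vanishes on $(-1,1)$. Hence
\begin{equation}\label{eq:moments}
\int_0^\infty\rho^{2j}k_2(\rho)\,d\rho=0\qquad(j=0,1,2,\dots).
\end{equation}
Using the case $j=0$ and then integrating by parts, we get for $x\ne0$
\begin{equation}\label{eq:kernel}
\int_0^\infty\log\max\{|x|,\rho\}\,k_2(\rho)\,d\rho
=\int_{|x|}^\infty\log\frac{\rho}{|x|}\,k_2(\rho)\,d\rho=W(x).
\end{equation}

\emph{Step 2: the kernel has a positive Fourier transform.}
For $\xi>0$,
\[
\widehat W(\xi)=\frac2\xi\int_0^\infty\phi(x)\sin\xi x\,dx
=\frac1\xi\int q(s)\log\Big|\frac{s+\xi}{s-\xi}\Big|\,ds>0 .
\]
The first equality is an integration by parts. The second follows by letting $\delta\downarrow0$ in
\[
\int_0^\infty e^{-\delta x}\,\frac{\sin sx\,\sin\xi x}{x}\,dx
=\frac14\log\frac{\delta^2+(s+\xi)^2}{\delta^2+(s-\xi)^2},
\]
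whose right-hand side increases as $\delta$ decreases. The transform is even and continuous, with
$\widehat W(0)=2\int q(s)s^{-1}ds>0$. So it is positive on all of $\R$.

\emph{Step 3: the factor in $t$.}
In the sense of distributions,
\[
W-W''=2\phi(0)\,\delta_0+W+\phi'(|\cdot|)\in\mathcal A .
\]
Its Fourier transform is $(1+\xi^2)\widehat W(\xi)>0$. By (F2) it has an inverse
$u\in\mathcal A$, which is real. Put $k_1=u*(g-g'')$. Since
$|t|^\alpha\le|s|^\alpha+|t-s|^\alpha$, condition \eqref{eq:decay} gives
$|k_1(t)|\le C_ge^{-|t|^\alpha}$. The continuous integrable functions $W*k_1$ and $g$ have the
same Fourier transform, so $W*k_1=g$.

\emph{Step 4: the product.}
Let $p(t,\rho)=k_1(t)k_2(\rho)$, which has the required bound. Average any polynomial in the
entries of $tI+\rho S$ over $S\sim\mu_0$. By the symmetry $S\mapsto-S$, the result is a
polynomial in $t$ and $\rho^2$. Its integral against $p$ is zero by \eqref{eq:moments}. Finally,
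\eqref{eq:ell} gives
\[
\ell_0(1-\eta t,\eta\rho)=\log\eta+\log\max\{|1/\eta-t|,\rho\}.
\]
Equations \eqref{eq:moments} and \eqref{eq:kernel} then yield
$\Lambda_{[p]}(\eta)=(W*k_1)(1/\eta)=g(1/\eta)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:main} and Corollary~\ref{cor:open}}

Take $\nu_*$ from Lemma~\ref{lem:null}. It does not depend on $g$. Take $p$ from
Lemma~\ref{lem:invisible}. The two lemmas give $-C_g'\nu_*\le[p]\le C_g'\nu_*$ for some constant
$C_g'>0$. For $0<\varepsilon\le1/(2C_g')$, set
\[
\nu=\nu_*+\varepsilon[p].
\]
This is an invariant probability law satisfying (i) and (ii). Linearity of \eqref{eq:linear}
gives (iii). This proves Proposition~\ref{prop:main}.

For the corollary, fix any $\alpha\in(\beta,1)$. Choose nonnegative functions $g_U,g_V$ with
finite $C^2$ norm that are positive exactly on $\{1/\eta:\eta\in U\}$ and
$\{1/\eta:\eta\in V\}$, respectively. Each can be obtained by covering the open set with
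countably many intervals and summing bumps with summable $C^2$ norms. The function
\[
g(x)=e^{-x^2}\big(g_V(x)-g_U(x)\big)
\]
satisfies \eqref{eq:decay}. The resulting exponent is negative on $U$, positive on $V$, and zero
on the rest of $(0,1)$. Lemma~\ref{lem:sign} gives the three stated behaviors. Property (ii)
gives the tail bound. Property (i) gives flatness and equality of all the $K_m$. Each iterate is
a polynomial in the independent pairs $(G_j,H_j)$, so (i) also gives equality of all joint
moments of the iterates. \qed

\end{document}
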